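# How Much Can an Adversary Gain from the Wrong Specialist?

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Classify Then Predict* pipeline of Maini et al. guesses the type of an adversarial perturbation and passes the input to a specialist for that type. Its safety rests on a trade-off: an attack that reaches the wrong specialist should be too weak to fool it. Their analysis covers one pair of linear specialists, and we determine how far it extends to arbitrary ones.

For all $1\le p<q\le\infty$, we find the largest ratio between the volumes of the $\ell_p$ and $\ell_q$ neighbourhoods of a compact set, with the sharp constant in the exponent. The answer is dimension-free. For $(p,q)=(1,\infty)$ and radii in ratio $r$, it is exactly $r^{\lfloor r\rfloor}/\lfloor r\rfloor!$. Up to a smoothness correction, the same factor bounds the ratio of the two adversarial errors of every classifier on sufficiently smooth data.

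In the $d$-feature Gaussian model of Maini et al., with their radii and signal-to-noise ratio $d^{1/4}\ll\alpha/\sigma\ll\sqrt{d/\log d}$, we obtain a sharp threshold. For fixed $\gamma\in(0,1)$, one attack classifier has vanishing pipeline error with all specialists of error at most $e^{-(1+\gamma)\sqrt d}$. Every attack classifier has pipeline error tending to one with some specialists of error at most $e^{-(1-\gamma)\sqrt d}$.

## 1. Introduction

A model that resists one kind of small perturbation is often broken by another. One response is to train a single model against several kinds (Tramèr & Boneh, 2019). Another is to route each input to a specialist, as in the Classify Then Predict (CTP) pipeline of Maini et al. (2020; 2022) and in recent mixtures of experts (Zhang & Wang, 2026). An adversary can fool the routing stage. Maini et al. (2020) argue that doing so weakens the attack, and bound the pipeline error by $0.01$ for two particular linear specialists on Gaussian data. They also propose swapping in new specialists without further training. Such a guarantee would have to depend only on each specialist's error against its own perturbation type.

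We therefore need to know what a small error against one type implies about another. Earlier comparisons of types concern the ball around a single input (Araujo et al., 2019; Croce & Hein, 2020) or a particular distribution (Tramèr & Boneh, 2019). Adversarial error, however, is the measure of a neighbourhood of an arbitrary set of mistakes. The closest results we know for arbitrary sets are the parallel-set inequalities of Kneser (1951) and Stachó (1976), which Jog (2020) developed and applied to robust risk. These lose a factor exponential in the dimension.

In this work, we remove the dependence on dimension and find the optimal rate. First, we compare the $\ell_p$ and $\ell_q$ neighbourhoods of an arbitrary set for every $p<q$, and give examples that match the bounds. Next, we turn to CTP on the Gaussian model, with an optional third perturbation type $\ell_2$. When $\alpha/\sigma=o(\sqrt{d/\log d})$ and the $\ell_2$ radius is small relative to the $\ell_1$ radius, we prove a trade-off for all specialists. We also show that no attack classifier improves its exponent. Finally, we evaluate the volume bounds numerically.

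All our results are worst-case statements. We do not claim that ordinary training produces the extremal specialists.

## 2. Robustness Across Perturbation Types

In this section, we define adversarial error and determine how much it can grow when the perturbation type changes.

### 2.1. Problem Setting

Inputs lie in $\mathbb R^n$, labels are $y\in\{-1,+1\}$, and class $y$ has density $\rho_y$. We write $|A|$ for volume and $\rho(A)=\int_A\rho$. A classifier is a Borel score $M:\mathbb R^n\to[-1,1]$, which is correct on $(z,y)$ when $yM(z)>0$.

A positive function $\rho$ is *$L$-smooth* if
$$\rho(x')\ge e^{-L\|x-x'\|_1}\rho(x)\quad\text{for all }x,x'.$$
A data distribution is $L$-smooth if both class densities are. Any distribution becomes $L$-smooth after independent Laplace noise of scale $1/L$ is added to each coordinate.

### 2.2. Perturbation Types

Let $B_p$ be the closed unit $\ell_p$ ball and $\Delta_p=\epsilon_pB_p$. With $E_y=\{z:yM(z)\le0\}$, the $\ell_p$ adversarial error is
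$$\mathrm{err}_p(M)=\mathbb E_y\,\rho_y(E_y+\Delta_p).\tag{1}$$

Put $\kappa_p=\Gamma(1+1/p)$, so that $\kappa_1=\kappa_\infty=1$ and $\kappa_2=\sqrt\pi/2$. For $p<q$, let $r=\epsilon_p/\epsilon_q$ and $\lambda=(\kappa_pr/\kappa_q)^p$. Define the *transfer exponent* by
$$\Lambda_{p,\infty}=\lambda,\qquad \Lambda_{p,q}=\max_{w\ge0}\left[w-(w/\lambda)^{q/p}\right]\quad(q<\infty).$$
For the three usual perturbation types, this gives
$$\Lambda_{1,\infty}=\frac{\epsilon_1}{\epsilon_\infty},\qquad \Lambda_{2,\infty}=\frac{\pi\epsilon_2^2}{4\epsilon_\infty^2},\qquad \Lambda_{1,2}=\frac{\epsilon_1^2}{\pi\epsilon_2^2}.$$
Throughout, $C$ denotes constants that depend only on $p$ and $q$.

### 2.3. Robustness transfers at a dimension-free rate

**Theorem 1** (Transfer between perturbation types)**.** *Let $1\le p<q\le\infty$ and $\epsilon_p,\epsilon_q>0$. Let $K_{p,q}$ be the supremum of $|E+\Delta_p|/|E+\Delta_q|$ over all dimensions $n$ and all nonempty compact $E\subset\mathbb R^n$. Then*
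$$\left|\log K_{p,q}-\Lambda_{p,q}\right|\le C\log(2+\Lambda_{p,q}).$$
*Moreover, $K_{p,\infty}\le e^{\Lambda_{p,\infty}}$, and with $r=\epsilon_1/\epsilon_\infty$,*
$$K_{1,\infty}=\frac{r^{\lfloor r\rfloor}}{\lfloor r\rfloor!}.$$

**Corollary 1.** *Write $\Lambda=\Lambda_{p,q}$ and $\zeta=L\epsilon_p/(1+\Lambda)^{1/p}$. If the data are $L$-smooth and $\zeta\le1$, every classifier satisfies*
$$\mathrm{err}_p(M)\le C(1+\Lambda)\,e^{(1+C\zeta)\Lambda}\,\mathrm{err}_q(M).$$
*On $L$-smooth data with any $L$, we also have $\mathrm{err}_1(M)\le e^{L\epsilon_1}K_{1,\infty}\,\mathrm{err}_\infty(M)$. Conversely, for every $L>0$, no factor below $K_{p,q}$ is valid for all dimensions, $L$-smooth distributions and classifiers.*

The proof moves each vulnerable input towards its nearest adversarial example. Large coordinates of the perturbation shrink substantially, while small ones barely move. The loss of volume is thus charged to the attack budget and does not depend on the number of coordinates. The key fact is that two inputs never collide, even when they move towards different adversarial examples. Appendix A gives the proofs.

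## 3. Limits of Perturbation Classification

Gaussian densities are not $L$-smooth, because a large change in one coordinate can carry an input far into the tail. An attack classifier can detect such changes. We show that this recovers the exponent of Theorem 1, and that no attack classifier does better.

### 3.1. The Pipeline and the Gaussian Model

We use the distribution and radii of Theorem 2 of Maini et al. (2020). Here $n=d+1$, the label is uniform, $\alpha,\sigma>0$, and
$$x=(x_0,\dots,x_d)\sim\mathcal N(y\mu,\sigma^2I),\qquad \mu=\left(\alpha,\tfrac{\alpha}{\sqrt d},\dots,\tfrac{\alpha}{\sqrt d}\right),$$
$$\epsilon_1=\alpha+2\sigma,\qquad\epsilon_\infty=\epsilon_1/\sqrt d.$$
We allow the types $\mathcal S=\{1,2,\infty\}$, with $\epsilon_2\ge0$.

An *attack classifier* is any Borel map $c=(c_p)_{p\in\mathcal S}$ from inputs to probability vectors. This includes hard and softmax routing. Given specialists $M_p$, the pipeline is
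$$f(z)=\sum_{p\in\mathcal S}c_p(z)M_p(z).$$
Its error $\mathrm{err}_{\mathcal S}(f)$ is given by (1) with $\bigcup_p\Delta_p$ in place of $\Delta_p$. Taking $\epsilon_2=0$ and $c_2=0$ recovers the two-type setting.

In this section,
$$\Lambda=\max(\Lambda_{1,\infty},\Lambda_{2,\infty})=\max\left(\sqrt d,\ \frac{\pi\epsilon_2^2}{4\epsilon_\infty^2}\right),$$
and we assume
$$d\to\infty,\qquad \alpha/\sigma=o\big(\sqrt{d/\log d}\big),\qquad\epsilon_2=o(\epsilon_1).\tag{2}$$
This allows any fixed value of $\alpha/\sigma$. All $o(1)$ terms are uniform over attack classifiers and specialists.

### 3.2. Adversarial Trade-off for Arbitrary Specialists

**Theorem 2** (Trade-off for all specialists)**.** *Under (2), there is a hard attack classifier, depending only on the distribution and the radii, such that all specialists satisfy*
$$\mathrm{err}_{\mathcal S}(f)\le\mathrm{err}_1(M_1)+e^{(1+o(1))\Lambda}\,\mathrm{err}_\infty(M_\infty)+1/d.$$

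The classifier selects $M_\infty$ whenever an $\ell_\infty$ or $\ell_2$ attack on a typical input could have produced what it sees. An $\ell_1$ adversary that wants to reach $M_\infty$ must then limit its large coordinates, and the map from Theorem 1 changes the log-density by only $o(\Lambda)$. Appendix B gives the proof, with explicit constants.

**Theorem 3** (Optimality of the trade-off)**.** *Assume (2) and fix $\gamma\in(0,1)$. For all large $d$, every attack classifier and all specialists $M_p$, there are replacements $M'_p$ with*
$$\mathrm{err}_p(M'_p)\le\mathrm{err}_p(M_p)+e^{-(1-\gamma)\Lambda}\qquad(p\in\mathcal S)$$
*whose pipeline $f'$ has $\mathrm{err}_{\mathcal S}(f')\ge1-o(1)$.*

We plant mistakes in each specialist that its own adversary rarely reaches and another adversary reaches easily. For $M_\infty$, they are random translates of the extremal examples for Theorem 1. A Fourier argument shows that the attack classifier cannot route around them. Appendix C gives the proof.

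**Corollary 2** (Sharp threshold)**.** *Assume (2) and $\Lambda=o(\alpha^2/\sigma^2)$. Let*
$$W(\tau)=\inf_c\ \sup\left\{\mathrm{err}_{\mathcal S}(f):\ \mathrm{err}_p(M_p)\le\tau\text{ for all }p\in\mathcal S\right\}.$$
*For every fixed $\gamma\in(0,1)$, we have $W(e^{-(1+\gamma)\Lambda})\to0$ and $W(e^{-(1-\gamma)\Lambda})\to1$.*

**Note:** Under the assumptions of Corollary 2, the task itself is easy. All three balls lie in a Euclidean ball of radius $(1+o(1))\alpha$, while $\|\mu\|_2=\sqrt2\alpha$, so $\operatorname{sgn}\langle\mu,x\rangle$ has vanishing error against their union. The threshold measures the cost of fixing the attack classifier before choosing the specialists.

## 4. Numerical Evaluation

In this section, we compare Theorem 1 with other bounds on $|E+\Delta_1|/|E+\Delta_\infty|$.

### 4.1. Setup

We take $n=784$, the dimension of MNIST. The radii $\epsilon_1=10$ and $\epsilon_\infty=0.3$ of Maini et al. (2020) correspond to $r=100/3$. The figures below are volume ratios, and we make no claim that MNIST is smooth.

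### 4.2. Baselines

**Dilation.** Since $\Delta_1\subset r\Delta_\infty$, the Kneser–Stachó inequality gives the factor $r^n$ for $r\ge1$.

**Covering.** Covering $\Delta_1$ by $N$ translates of $\Delta_\infty$ gives the factor $N$. For $r>2$, put $j=\lceil r/2\rceil-1$. No translate contains two of the vectors having $j$ entries $\pm\epsilon_1/j$ and all other entries zero. Hence $N\ge2^j\binom nj$.

### 4.3. Results

Table 1. Bounds on the $\ell_1$-to-$\ell_\infty$ volume ratio, rounded (lower is better).

| $r$ | 3 | 5 | 10 | 100/3 |
|---|---|---|---|---|
| Dilation | $10^{374}$ | $10^{548}$ | $10^{784}$ | $10^{1194}$ |
| Any covering, at least | $1568$ | $1.2\cdot10^6$ | $2.5\cdot10^{11}$ | $5.5\cdot10^{37}$ |
| Theorem 1 | **4.5** | **26.0** | **2756** | $\mathbf{2.1\cdot10^{13}}$ |

The last row is optimal in this dimension, by the examples in Appendix A.6. The factor is modest when the radii are comparable, but very large at the benchmark radii.

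## 5. Conclusion

In this work, we found the sharp dimension-free exponent comparing $\ell_p$ and $\ell_q$ neighbourhoods for $p<q$, and the exact constant for $\ell_1$ and $\ell_\infty$. In the Gaussian regime (2), the same exponent governs the best guarantee that a fixed attack classifier can give for arbitrary specialists. A better guarantee there must use more than the specialists' individual errors, or must adapt the routing to them. It remains open whether, for every $p<q$, the constant $K_{p,q}$ is exactly the largest volume ratio of the two balls over all dimensions.

## A. Transfer between perturbation types (Theorem 1)

We prove the upper bounds for any $L$-smooth weight $\rho$ and any nonempty set $E$. The choice $\rho\equiv1$, $L=0$ gives those of Theorem 1. The choice $\rho=\rho_y$, $E=E_y$ gives those of Corollary 1, by (1). Appendix A.6 proves the lower bounds. Write $\Lambda=\Lambda_{p,q}$.

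### A.1. Reduction to Finite Sets

Choose increasing finite sets $E^{(m)}\subset E$ whose union is dense in $E$. Then $\bigcup_m(E^{(m)}+\Delta_p)$ contains every point at $\ell_p$ distance less than $\epsilon_p$ from $E$.

The points at distance exactly $\epsilon_p$ form a null set. Indeed, each lies on the boundary of an open $\ell_p$ ball of radius $\epsilon_p$, centred in $\overline E$, which misses that set. The set therefore has no Lebesgue density point.

By monotone convergence, we may assume that $E$ is finite. Fix an order on $E$. Let $z(x)$ be the first minimizer of $\|x-z\|_p$ over $z\in E$, and let $u=u(x)=x-z(x)$.

### A.2. Shrinking Without Collisions

For linear $S$, the next lemma is the contraction idea behind Kneser's inequality. It is also related to the non-crossing property of displacement interpolation (McCann, 1997). We need it for nonlinear maps.

**Lemma 1.** *Let $S:\mathbb R\to\mathbb R$ be $C^1$ with $0<S'\le1$, and apply it to vectors coordinatewise. Then $\Psi(x)=z(x)+S(u(x))$ is injective, and for Borel $A$,*
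$$\rho(\Psi(A))=\int_A\rho(\Psi(x))\prod_iS'(u_i)\,dx.\tag{3}$$

*Proof.* Suppose $\Psi(x)=\Psi(x')$, with decompositions $x=z+u$ and $x'=z'+u'$. Then
$$z'_i-z_i=S(u_i)-S(u'_i)=t_i(u_i-u'_i)\quad\text{for some }t_i\in[0,1].$$
Consequently,
$$x_i-z'_i=(1-t_i)u_i+t_iu'_i,\qquad x'_i-z_i=t_iu_i+(1-t_i)u'_i.$$
Convexity of $|\cdot|^p$ gives
$$\|x-z'\|_p^p+\|x'-z\|_p^p\le\|x-z\|_p^p+\|x'-z'\|_p^p.$$
Each term on the left is at least the corresponding term on the right. Thus $z$ and $z'$ are both nearest to both inputs, and the tie rule forces $z=z'$. Since $S$ is injective, $u=u'$.

Formula (3) follows by changing variables on each of the finitely many Borel cells on which $z(x)$ is constant. ∎

### A.3. The Coordinate Map

Each function $e^{-(\kappa_ps)^p}$ has integral one on $[0,\infty)$. Comparing these densities across $p$ is an idea of Meyer & Pajor (1988). Let $T$ be the odd increasing map defined by
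$$\int_0^{T(s)}e^{-(\kappa_qv)^q}dv=\int_0^se^{-(\kappa_pv)^p}dv\qquad(s\ge0).$$
When $q=\infty$, the left side is read as $T(s)$, so $|T|<1$. Differentiating gives
$$T'(s)=\exp\left(|\kappa_qT(s)|^q-|\kappa_ps|^p\right),\tag{4}$$
with the first term omitted when $q=\infty$.

For finite $q$, the two integrals are the distribution functions of Gamma variables of shapes $1/q$ and $1/p$, evaluated at $(\kappa_qT(s))^q$ and $(\kappa_ps)^p$. The variable with the larger shape is stochastically larger, so $(\kappa_qT(s))^q\le(\kappa_ps)^p$. For every $q$, we therefore have $0<T'\le1$ and $T(s)/s\to0$ as $s\to\infty$.

For $s\ge0$ and $w=(\kappa_ps)^p$, equation (4) also gives
$$0\le s-T(s)\le s(1-e^{-w})\le \frac{w^{1/p}\min(1,w)}{\kappa_p}\le\frac{w}{\kappa_p}.$$

For real $k>0$, set $\theta_k=k^{1/p}/(\kappa_p\epsilon_p)$ and $S_k(s)=T(\theta_ks)/\theta_k$. Let $\Psi_k$ be the corresponding map in Lemma 1. If $x\in E+\Delta_p$, then $\|\kappa_p\theta_ku\|_p^p\le k$. Hence
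$$\prod_iS_k'(u_i)\ge\exp\left(-k+\|\kappa_qT(\theta_ku)\|_q^q\right),\tag{5}$$
again omitting the $q$ term when $q=\infty$. The displacement $v=x-\Psi_k(x)$ satisfies
$$|v_i|\le|u_i|,\qquad\|v\|_1\le\frac{k}{\kappa_p\theta_k}=\epsilon_pk^{1-1/p}.\tag{6}$$

### A.4. Upper Bounds

**Case $q=\infty$.** Take $k=\Lambda$, so that $\theta_k=1/\epsilon_\infty$. Then $\Psi_k$ takes values in $E+\Delta_\infty$. Equations (3), (5) and (6) give
$$\rho(E+\Delta_p)\le\exp\left(\Lambda+L\epsilon_p\Lambda^{1-1/p}\right)\rho(E+\Delta_\infty).$$
This suffices, since $L\epsilon_p\Lambda^{1-1/p}\le\zeta(1+\Lambda)$.

**Case $q<\infty$.** We shrink each input only as much as necessary. Partition $E+\Delta_p$ into sets $A_1,A_2,\dots$ according to the least positive integer $k$ with $\|S_k(u)\|_q\le\epsilon_q$. Such a $k$ exists because $T(s)/s\to0$.

Put $a=q/p$. On $A_k$ with $k\ge2$, minimality gives
$$\|\kappa_qT(\theta_ku)\|_q^q\ge\|\kappa_qT(\theta_{k-1}u)\|_q^q\ge(\kappa_q\theta_{k-1}\epsilon_q)^q=\left(\frac{k-1}{\lambda}\right)^a.$$
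The resulting bound is trivial for $k=1$. Since $\Psi_k(A_k)\subset E+\Delta_q$, we obtain
$$\rho(E+\Delta_p)\le\rho(E+\Delta_q)\sum_{k\ge1}\exp\left(k-\left(\frac{k-1}{\lambda}\right)^a+\zeta(1+\Lambda)^{1/p}k^{1-1/p}\right).$$

The maximum defining $\Lambda$ is attained at $w_*=(\lambda^a/a)^{1/(a-1)}$, and $\Lambda=(1-1/a)w_*$. Let $k_0=(3\lambda^a)^{1/(a-1)}$, so that $\Lambda\le k_0\le C\Lambda$.

When $k-1<k_0$, the exponent is at most $1+\Lambda+\zeta(1+k_0)$. When $k-1\ge k_0$, it is at most $k-3(k-1)+k=3-k$, using $\zeta\le1$. The sum is therefore at most $C(1+\Lambda)e^{(1+C\zeta)\Lambda}$.

### A.5. The Exact Constant for $\ell_1$ and $\ell_\infty$

Let $p=1$. Suppose $x'$ lies coordinatewise between $x$ and $z=z(x)$, and put $z'=z(x')$. Then
$$\|x-z'\|_1\le\|x-x'\|_1+\|x'-z'\|_1\le\|x-x'\|_1+\|x'-z\|_1=\|x-z\|_1.$$
Equality must hold throughout, so the tie rule gives $z'=z$. Any coordinatewise shrinking thus keeps an input in its own cell.

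Outside a null set, the entries of $u$ have distinct nonzero absolute values. Sort these as $a_1>\dots>a_n>a_{n+1}=0$, and let $g_j=a_j-a_{j+1}$. Then
$$\|u\|_1=\sum_jjg_j,\qquad\|u\|_\infty=\sum_jg_j.$$

Define $\tilde u$ by keeping the signs and the order, and replacing each $g_j$ by $\min(1,j/r)g_j$. This shrinks every coordinate and ensures $\|\tilde u\|_\infty\le\|u\|_1/r$. On each cone of fixed signs and order, it is a linear bijection of the cone with determinant
$$\prod_{j=1}^n\min(1,j/r)\ge\frac{\lfloor r\rfloor!}{r^{\lfloor r\rfloor}}.$$

Hence, outside a null set, $x\mapsto z(x)+\tilde u$ maps $E+\Delta_1$ injectively into $E+\Delta_\infty$. It moves points by at most $\epsilon_1$ in $\ell_1$. Changing variables gives
$$\rho(E+\Delta_1)\le e^{L\epsilon_1}\frac{r^{\lfloor r\rfloor}}{\lfloor r\rfloor!}\,\rho(E+\Delta_\infty).$$

### A.6. Matching Examples

The unit $\ell_p$ ball in $\mathbb R^j$ has volume $(2\kappa_p)^j/\Gamma(1+j/p)$. For $0\le j\le n$, take $E=\{0\}^j\times[-N,N]^{n-j}$. As $N\to\infty$, its volume ratio tends to
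$$Q_j=\lambda^{j/p}\,\frac{\Gamma(1+j/q)}{\Gamma(1+j/p)}.$$
For $(p,q)=(1,\infty)$, the choice $j=\lfloor r\rfloor$ matches Appendix A.5.

In general, set $w_*=\lambda$ when $q=\infty$, so that $\Lambda=(1-p/q)w_*$ in all cases. Take $j=\lfloor pw_*\rfloor$ and $w=j/p$. If $j=0$, then $Q_0=1$ and $\Lambda<1$, which suffices. Otherwise, Stirling's formula gives
$$\log Q_j=(1-p/q)\,w\left(1+\log\frac{w_*}{w}\right)+O(\log(2+w))\ge\Lambda-C\log(2+\Lambda),$$
since $w_*-1\le w\le w_*$. This proves Theorem 1.

For the converse in Corollary 1, let $\rho\propto e^{-L\|x\|_1}$ be a probability density, and fix a nonempty compact $E$. For compact $A$, we have $\int\rho(v+A)\,dv=|A|$. Some translate $E'$ of $E$ therefore satisfies
$$\frac{\rho(E'+\Delta_p)}{\rho(E'+\Delta_q)}\ge\frac{|E+\Delta_p|}{|E+\Delta_q|}.$$
Take equally likely classes with densities $\rho(x-yN\mathbf 1)$. Let $M(x)=\operatorname{sgn}\langle\mathbf 1,x\rangle$, except that $M=-1$ on $N\mathbf 1+E'$. As $N\to\infty$, the two errors tend to $\frac12\rho(E'+\Delta_p)$ and $\frac12\rho(E'+\Delta_q)$. Taking the supremum over $E$ proves Corollary 1. ∎

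## B. Trade-off for all specialists (Theorem 2)

In Appendices B and C, we rescale so that $\sigma=1$, write $\epsilon=\epsilon_\infty$, and take $\Lambda$ from Section 3.1. By definition of $\Lambda$,
$$\epsilon_1\le\epsilon\Lambda,\qquad\epsilon_2^2/2\le\epsilon^2\Lambda.$$
Assumption (2) gives $\epsilon\sqrt{\log n}\to0$, $\Lambda\to\infty$ and $\Lambda=o(n)$.

### B.1. Decision Rule

Let $R=2\sqrt{\log n}$ and $D_y=y\mu+RB_\infty$. A union bound gives $\rho_y(D_y)\ge1-1/n$. Select $M_\infty$ on
$$G=(D_{+1}\cup D_{-1})+\Delta_\infty+\Delta_2,$$
and select $M_1$ elsewhere.

Fix $y$ and an input $x\in D_y$. Only an $\ell_1$ attack can take $x$ outside $G$, and its success is then counted in $\mathrm{err}_1(M_1)$. Every other successful attack ends in
$$E=\{z\in G:yM_\infty(z)\le0\}.$$
We will show, for each $p\in\mathcal S$, that
$$\rho_y\big(D_y\cap(E+\Delta_p)\big)\le e^{(1+4\epsilon(R+\epsilon+1))\Lambda}\,\rho_y(E+\Delta_\infty).\tag{7}$$
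This is immediate if $p=\infty$, $\epsilon_p=0$ or $E$ is empty. Otherwise, Appendix A.1 lets us replace $E$ by a finite subset.

### B.2. Attacks That Reach $M_\infty$ Are Short

Let $p\in\{1,2\}$, $x\in D_y\cap(E+\Delta_p)$ and $u=x-z(x)$. With $H=2R+3\epsilon+4$, we claim that
$$\tfrac12\|u\|_2^2\le H\epsilon_1+\tfrac12\epsilon_2^2\le(H\epsilon+\epsilon^2)\Lambda.\tag{8}$$
This is clear for $p=2$.

For $p=1$, use $z(x)\in G$ to write $z(x)=y'\mu+b'+b$, where $\|b'\|_\infty\le R+\epsilon$ and $\|b\|_2\le\epsilon_2$. If $y'=y$ or $i\ge1$, then $|u_i|\le2R+3\epsilon+|b_i|$, because $\alpha/\sqrt d\le\epsilon$. If $y'\ne y$, then
$$2\alpha-2R-\epsilon-|b_0|\le|u_0|\le\alpha+2.$$
This implies $\alpha\le2+2R+\epsilon+|b_0|$, and so $|u_0|\le4+2R+\epsilon+|b_0|$.

In all cases $|u_i|\le H+|b_i|$. Therefore
$$\|u\|_2^2\le H\epsilon_1+\|u\|_2\epsilon_2\le H\epsilon_1+\tfrac12\|u\|_2^2+\tfrac12\epsilon_2^2,$$
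which proves (8).

### B.3. Bounding the Error

Apply $\Psi_k$ with $q=\infty$ and $k=\Lambda_{p,\infty}$. Its image lies in $E+\Delta_\infty$, and its Jacobian at $x$ is at least $e^{-\Lambda}$ by (5). By (6), the displacement satisfies $\|v\|_2\le\|u\|_2$ and $\|v\|_1\le\epsilon k/\kappa_p\le2\epsilon\Lambda$. Hence
$$\log\frac{\rho_y(x-v)}{\rho_y(x)}=\langle x-y\mu,v\rangle-\tfrac12\|v\|_2^2\ge-(2R\epsilon+H\epsilon+\epsilon^2)\Lambda=-4\epsilon(R+\epsilon+1)\Lambda.$$

Formula (3) holds for any density, so it gives (7). Summing over $p$ and averaging over $y$ yields
$$\mathrm{err}_{\mathcal S}(f)\le\mathrm{err}_1(M_1)+3e^{(1+4\epsilon(R+\epsilon+1))\Lambda}\,\mathrm{err}_\infty(M_\infty)+1/n.$$
Since $\epsilon R\to0$ and $\Lambda\to\infty$, Theorem 2 follows. ∎

## C. Optimality of the trade-off (Theorem 3)

We fix $\gamma\in(0,1/4)$ and prove the statement with $4\gamma$ in place of $\gamma$. Let $U=\{z:c_\infty(z)\ge1/2\}$, and let $V$ be its complement. We attack inputs in $U$ through $M_\infty$, and inputs in $V$ through the other specialists.

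Planting hidden mistakes is familiar from backdoors (Goldwasser et al., 2022), and moving an input to a nearby codeword is familiar from watermarking (Chen & Wornell, 2001). Our task is to attain the exponent $\Lambda$ against an arbitrary set $U$.

### C.1. Most Inputs Can Move Without Changing Their Route

Choose $p\in\{1,2\}$ with $\Lambda_{p,\infty}=\Lambda$, and let $t=\lfloor p(1-\gamma)\Lambda\rfloor$. For large $d$, we have $1\le t<n$ and $\epsilon\le1$. Let $\xi\in\mathbb R^t$ have density
$$g(\xi)=(2\epsilon)^{-t}\exp\left(-\|\kappa_p\xi/\epsilon\|_p^p\right).$$

**Lemma 2.** *Let $A\subset\mathbb R^t$ be Borel and $\eta>0$. Under any Gaussian distribution with identity covariance, the set*
$$B=\{x\in A:\mathbb P_\xi[x+\xi\in A]<\eta\}$$
*has probability at most $\eta e^{\epsilon^2t}$.*

*Proof.* Let $\phi$ be the square root of the Gaussian density, and let $h=\phi\mathbf 1_B$. The probability of $B$ is $P=\langle h,\phi\rangle=\|h\|_2^2$.

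The characteristic function $\chi$ of $\xi$ is positive. It equals $\prod_i(1+\epsilon^2\omega_i^2)^{-1}$ for $p=1$, and $e^{-\epsilon^2\|\omega\|_2^2/\pi}$ for $p=2$. With the unitary Fourier transform, Plancherel's theorem and Cauchy–Schwarz give
$$P^2\le\int|\hat h|^2\chi\ \cdot\int|\hat\phi|^2/\chi.$$

By symmetry of $g$ and the inequality $2h(x)h(x')\le h(x)^2+h(x')^2$, the first factor is
$$\iint_{B\times B}h(x)h(x')g(x-x')\,dx\,dx'\le\int_Bh(x)^2\,\mathbb P_\xi[x+\xi\in B]\,dx\le\eta P.$$

The function $|\hat\phi|^2$ is the density of $\mathcal N(0,I/4)$. The second factor is thus $(1+\epsilon^2/4)^t$ for $p=1$, and $(1-\epsilon^2/(2\pi))^{-t/2}$ for $p=2$. Both are at most $e^{\epsilon^2t}$. ∎

### C.2. Mistakes for $M_\infty$

The variable $Y=\|\kappa_p\xi/\epsilon\|_p^p$ is Gamma with shape $t/p=(1-\gamma)\Lambda+O(1)$. By Chernoff's bound, there is $b\in(0,\gamma/2)$, depending only on $\gamma$, such that for large $d$,
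$$\mathbb P\big[Y\notin[(1-2\gamma)\Lambda,\Lambda]\big]\le\beta:=e^{-b\Lambda}.$$
When $Y$ lies in this interval, $\|\xi\|_p\le\epsilon_p$ and $g(\xi)\le(2\epsilon)^{-t}e^{-(1-2\gamma)\Lambda}$.

Condition on the label and the last $n-t$ coordinates, and apply Lemma 2 with $\eta=2\beta$ to the corresponding slice of $U$. Outside a set of data probability at most $2\beta e^{2\epsilon^2\Lambda}=o(1)$, every $x\in U$ satisfies $\mathbb P_\xi[x+(\xi,0)\in U]\ge2\beta$. For such $x$,
$$\big|\{\xi\in\mathbb R^t:\|\xi\|_p\le\epsilon_p,\ x+(\xi,0)\in U\}\big|\ge\beta(2\epsilon)^te^{(1-2\gamma)\Lambda}.\tag{9}$$

For each label $y$, independently draw a Poisson process $\Pi_y\subset\mathbb R^t$ of intensity
$$\nu=(2\epsilon)^{-t}e^{-(1-3\gamma)\Lambda},$$
and put $F_y=\Pi_y\times\mathbb R^{n-t}$.

If $x$ satisfies (9), then $x+\Delta_p$ misses $F_y\cap U$ with probability at most $\exp(-e^{\gamma\Lambda/2})$. On the other hand, for every $x$,
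$$\mathbb P[x\in F_y+\Delta_\infty]\le\nu(2\epsilon)^t=e^{-(1-3\gamma)\Lambda}.\tag{10}$$

### C.3. Mistakes for $M_1$ and $M_2$

Tile $\mathbb R^n$ by half-open cubes of side $\epsilon$. Call a cube $Q$ *thin* if $|Q\cap V|<(\epsilon/2)^n$.

The standard normal density on the line has total variation less than one. Its suprema over a partition into intervals of length $\epsilon$ therefore sum to at most $1/\epsilon+1$. It follows that the probability of lying in both $V$ and a thin cube is at most
$$(\epsilon/2)^n\sum_Q\sup_Q\rho_y\le\left(\frac{1+\epsilon}{2}\right)^n=o(1).$$

For each $y$, independently draw a Poisson process $F'_y\subset\mathbb R^n$ of intensity $n(2/\epsilon)^n$. If the cube containing $x$ is not thin, then $x+\Delta_\infty$ meets $F'_y\cap V$ with probability at least $1-e^{-n}$.

For every $x$, each $p'\in\{1,2\}$ and large $d$,
$$\mathbb P[x\in F'_y+\Delta_{p'}]\le\frac{n4^n\Lambda^{n/p'}}{\Gamma(1+n/p')}\le n4^n\left(\frac{2e\Lambda}{n}\right)^{n/p'}\le e^{-\Lambda}.\tag{11}$$
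Here we used the volume formula in Appendix A.6, the bound $\Gamma(1+s)\ge(s/e)^s$, and $\Lambda=o(n)$.

### C.4. Combining the Two Attacks

Almost surely, $F_{+1}\cap F_{-1}$ and $F'_{+1}\cap F'_{-1}$ are empty. Set $M'_\infty=-y$ on $F_y$, and $M'_1=M'_2=-y$ on $F'_y$. Leave all other values unchanged.

For class $y$, the only new mistakes are on $F_y$ for $M'_\infty$, and on $F'_y$ for the other specialists. The increase in each specialist's error is at most the data probability of reaching its planted set with its own perturbation type. By (10) and (11), these three probabilities each have expectation at most $e^{-(1-3\gamma)\Lambda}$.

Since scores lie in $[-1,1]$,
$$yf'(z)\le1-2c_\infty(z)\le0\quad\text{on }F_y\cap U,\qquad yf'(z)\le2c_\infty(z)-1<0\quad\text{on }F'_y\cap V.$$
By Appendices C.2 and C.3, the data probability of reaching neither set has expectation $o(1)$.

Markov's inequality and a union bound give a realization in which all four probabilities are at most five times their expectations. For large $d$, we have $5e^{-(1-3\gamma)\Lambda}\le e^{-(1-4\gamma)\Lambda}$. This proves Theorem 3. ∎

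### C.5. The Threshold (Corollary 2)

The first limit follows directly from Theorem 2.

For the second, use the linear specialists of Maini et al. (2020), namely $M_\infty=\operatorname{sgn}(x_0)$ and $M_1=\operatorname{sgn}(\sum_{i\ge1}x_i)$, and set $M_2=M_\infty$. With $\Phi$ the standard normal distribution function, their errors are
$$\mathrm{err}_1(M_1)=\mathrm{err}_\infty(M_\infty)=\Phi(\epsilon-\alpha),\qquad\mathrm{err}_2(M_2)=\Phi(\epsilon_2-\alpha).$$
The assumption $\Lambda=o(\alpha^2)$ gives $\alpha\to\infty$, and hence $\epsilon,\epsilon_2=o(\alpha)$. All three errors are eventually at most $e^{-\alpha^2/3}\le e^{-\Lambda}$.

Given any attack classifier, apply Theorem 3 with $\gamma/2$. For large $d$, the replacements have errors at most $e^{-\Lambda}+e^{-(1-\gamma/2)\Lambda}\le e^{-(1-\gamma)\Lambda}$, and their pipeline has error $1-o(1)$. ∎
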